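\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}\,}{{\mbox{\,$\blacksquare$}\par\medskip}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\allowdisplaybreaks

\begin{document}

\title{Age of Gossip in Networks with One-Way Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a source that updates $n$ gossiping nodes uniformly, with all updates sent as Poisson processes. Uni-directional and bi-directional rings are known to have the same version age. We ask how much direction matters in other networks, by comparing a network with its \emph{two-way version}, in which the rate of every link is split evenly between its two directions. For vertex-transitive networks with arbitrary link rates, we show that the one-way age exceeds the two-way age by a factor of at most $\exp(O(\sqrt{\log n\log\log n}))$. This is nearly tight: a ring with power-of-two chords, whose rates arrange the nodes into nested communities, loses a factor of $\exp(\Omega(\sqrt{\log n}))$. For vertex-transitive networks whose links all have the same rate, the worst factor is unbounded but only $O(\log n)$. Without transitivity, the average age can grow by a factor of $\Omega(n^{1/3}/\log n)$, even if every node sends and receives gossip at the same total rate.
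\end{abstract}

\section{Introduction}

The version age of a node is the number of versions by which it lags behind the source. Reference \cite{Yates21} gives a recursion for this metric in Poisson gossip networks, and \cite{BBU21, BBU22} apply it to networks that are divided into communities. Later works bound the age through the total rate that enters each set of nodes \cite{SU24}, and determine it up to constants on undirected graphs of bounded degree through first passage percolation \cite{MM24}.

Our starting point is \cite[Lemma~1]{BBU21}, which shows that a ring has exactly the same version age whether each node spends its whole rate on one neighbor or half of it on each. The same identity holds in the Bass model of product adoption, where it is also known that one-sided spreading on a line is strictly slower than two-sided spreading \cite{FLY19}. The two rings also have the same age scaling under non-Poisson updates \cite{SU26}.

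Any network can be made two-way in this manner, by moving half of the rate of each link to the opposite direction. This amounts to replacing push gossip by push-pull gossip with the same budget. Reference \cite{SMU24} shows that push-pull can be far fresher than push on a star, whose center receives at a much higher rate than it sends. The ring has no such imbalance, and neither does any vertex-transitive network. In these networks, the total rate into \emph{every} set of nodes is the same in the one-way and two-way versions, so bounds based on cuts cannot tell the two apart.

In this work, we ask whether the ring identity persists, at least approximately, in all vertex-transitive networks. To our knowledge, this has not been studied. The closest results concern diameters. A connected vertex-transitive digraph with undirected diameter $D$ and out-degree $d$ has directed diameter $O(Dd\log n)$ \cite{Babai06} and $O(D^2\log^2 n)$ \cite{Skresanov23}. For Cayley digraphs of abelian groups, the bound improves to $O(D\log\log n)$ \cite{Skresanov23}. These results do not involve link rates, and the rates turn out to be decisive.

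We show that the largest ratio of one-way age to two-way age, over vertex-transitive networks with at most $n$ nodes, is
\begin{align}
\exp\big((\log n)^{\frac12+o(1)}\big).
\end{align}
Thus, in these networks, direction never changes the exponent of $n$ in the age scaling (Theorem~\ref{thm:upper}), but it can cost more than any power of $\log n$ (Theorem~\ref{thm:chord}). The loss occurs on a ring with chords, and it comes from community structure: each tier of nested communities loses a constant factor, and these factors multiply. If the nodes of a vertex-transitive network split their rates equally among their neighbors, as in \cite{BBU21}, the worst ratio is unbounded but $O(\log n)$, whatever the degree (Theorem~\ref{thm:equal}). Finally, equality of all cuts without transitivity allows a polynomial ratio (Theorem~\ref{thm:balanced}).

\section{System Model and the Age Metric}

The source generates new versions at rate $\lambda_e>0$ and updates each of $n\geq2$ nodes at rate $\lambda_s/n>0$. Node $i$ updates node $j\neq i$ at rate $\lambda_{ij}\geq0$. All of these are independent Poisson processes, and each node keeps the newest version it has received. The \emph{two-way version} of the network has the same source and the rates
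\begin{align}
\bar\lambda_{ij}=\tfrac12(\lambda_{ij}+\lambda_{ji}).
\end{align}
A bar always marks a quantity of the two-way version. We refer to the original network as one-way, although it may contain some pairs of opposite links. Logarithms are natural unless a base is shown.

A network is \emph{balanced} if $\sum_j\lambda_{ij}=\sum_j\lambda_{ji}$ for all $i$. It is \emph{transitive} if any node can be mapped to any other by a permutation that preserves all rates. A transitive network is balanced, and its two-way version is transitive. All of its nodes have the same total gossip rate $\lambda$ and the same limiting average version age $\Delta$.

For a nonempty set $S$, let $\Delta_S$ be the limiting average of the smallest version age in $S$, and let $\lambda_i(S)=\sum_{j\in S}\lambda_{ij}$. By \cite[Thm.~1]{Yates21},
\begin{align}\label{recursion}
\Delta_S=\frac{\lambda_e+\sum_{i\notin S}\lambda_i(S)\Delta_{S\cup\{i\}}}{\lambda_s|S|/n+\sum_{i\notin S}\lambda_i(S)}.
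\end{align}
In the clustered model of \cite{BBU21}, a cluster of $k$ nodes is fed at total rate $\lambda_c$ by a head with age $\Delta_c$. By \cite[Thm.~1]{BBU21}, $\Delta_S-\Delta_c$ satisfies (\ref{recursion}) with $(k,\lambda_c)$ in place of $(n,\lambda_s)$. Hence, our upper bounds also hold for transitive clusters, with $k$ in place of $n$.

We use the time-reversed description of (\ref{recursion}) from \cite{MM24}. For each pair $(x,y)$, let \emph{jumps} from $x$ to $y$ occur as an independent Poisson process of rate $w(x,y)=\lambda_{yx}$. A \emph{path} is a sequence of jumps at increasing times, each starting where the previous one ended. Let $S_t(x)$ consist of $x$ and all nodes reached from $x$ by a path during $[0,t]$, and let $S_t(A)=\bigcup_{x\in A}S_t(x)$. Then $S_t$ is a Markov chain that adds $i\notin S$ to $S$ at rate $\lambda_i(S)$. Let $\tau$ be the time of an event that occurs at rate $\lambda_s|S_t|/n$. Since (\ref{recursion}) is the first-step equation for $\lambda_e\E[\tau]$,
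\begin{align}\label{dual}
\Delta_{\{x\}}=\lambda_e\E[\tau],\quad \Prob(\tau>t)=\E\, e^{-\frac{\lambda_s}{n}\int_0^t|S_u(x)|du}.
\end{align}
Equivalently, give each pair $(x,y)$ an independent exponential length of rate $w(x,y)$, and let $D(x,y)$ be the resulting shortest directed distance. By memorylessness,
\begin{align}\label{fpp}
\tau\stackrel{d}{=}\min_y\,\{D(x,y)+\xi_y\},
\end{align}
where the $\xi_y$ are independent exponentials of rate $\lambda_s/n$. As $\bar w\geq w/2$, (\ref{fpp}) gives $\bar\Delta_{\{x\}}\leq2\Delta_{\{x\}}$ in every network. Our question concerns the opposite inequality.

We count paths with the Mecke formula \cite{LP17}. It states that the expected number of tuples of distinct jumps with a given property is the integral, against the product of their rates, of the probability that the property holds once those jumps are inserted.

\section{Version Age with One-Way Links}

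We begin with three lemmas on transitive networks. We write
\begin{align}
M(t)=\E|S_t(x)|,\quad F(t)=tM(t),\quad L=\log_2(2n).
\end{align}
The function $M$ does not depend on $x$. It is continuous and nondecreasing, and $1\leq M(t)\leq\min\{n,e^{\lambda t}\}$. The first lemma is a continuous-time analogue of a percolation inequality of Vanneuville \cite{Vanneuville23}.

\begin{lemma}\label{lem:tail}
In a transitive network, let $\eta\geq0$ and suppose that $\E\, e^{-\eta|S_{2t}|}\geq\frac12$. Then $\E\, e^{\eta|S_t|}\leq2$ and $\eta M(t)<1$.
\end{lemma}

\begin{Proof}
Let $g_u(A)=\E\, e^{-\eta|S_u(A)|}$. We have $|S_u(A\cup\{y\})|\leq|S_u(A)|+|S_u(y)|$, and both terms increase when jumps are added. By the Harris inequality \cite{LP17}, decreasing functions of a Poisson process are positively correlated. Hence, for $u\leq2t$,
\begin{align}\label{harris}
g_u(A)\geq g_u(A\cup\{y\})\geq g_u(A)g_u(\{y\})\geq\tfrac12g_u(A).
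\end{align}
For $0\leq u\leq t$, write $g=g_{2t-2u}(S_u)$ and $g^y=g_{2t-2u}(S_u\cup\{y\})$, and let $\Phi(u)=\E[1/g]$. The Kolmogorov equations give
\begin{align}
\Phi'(u)&=\E\sum_{y\notin S_u}\lambda_y(S_u)\left(\frac1{g^y}-\frac1g-\frac{2(g-g^y)}{g^2}\right)\nonumber\\
&=\E\sum_{y\notin S_u}\lambda_y(S_u)\frac{g-g^y}{g}\left(\frac1{g^y}-\frac2g\right),
\end{align}
which is at most $0$ by (\ref{harris}). Thus, $\E\, e^{\eta|S_t|}=\Phi(t)\leq\Phi(0)\leq2$. Jensen's inequality gives $\eta M(t)\leq\log2<1$.
\end{Proof}

\begin{lemma}\label{lem:age}
In a transitive network, let $\theta$ solve $F(\theta)=n/\lambda_s$. Then $\frac12\lambda_e\theta\leq\Delta\leq6\lambda_e\theta$.
\end{lemma}

\begin{Proof}
For $t\leq\theta$, (\ref{dual}) gives $\Prob(\tau\leq t)\leq\lambda_stM(\theta)/n=t/\theta$, so $\E[\tau]\geq\theta/2$. Next, let $\eta=\lambda_s\theta/n=1/M(\theta)$. The conclusion of Lemma~\ref{lem:tail} fails at $t=\theta$, so
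\begin{align}
\Prob(\tau>3\theta)\leq\E\, e^{-\eta|S_{2\theta}|}<\tfrac12.
\end{align}
By monotonicity, this bound holds from every nonempty initial set. The Markov property then gives $\E[\tau]\leq6\theta$.
\end{Proof}

Applying Lemma~\ref{lem:age} to both versions of the network, we see that, for any $v>0$,
\begin{align}\label{transfer}
\bar F(T/v)\leq F(T)\ \text{ for all }T>0\quad\Longrightarrow\quad\Delta\leq12v\bar\Delta.
\end{align}

To compare $F$ with $\bar F$, we use the one-way process to build a distance that has no direction. Fix $T>0$ and let
\begin{align}\label{rho}
\rho(x,y)=\frac2T\int_0^{T/2}\frac{\E|S_t(x)\setminus S_t(y)|}{M(t)}\,dt.
\end{align}
This function takes values in $[0,1]$, satisfies the triangle inequality, and is invariant under the symmetries of the network. It is symmetric in $x$ and $y$ because $\E|S_t(x)|=\E|S_t(y)|$. Averaging overlaps in this way is in the spirit of the isoperimetric arguments of \cite{BS92, CSC93}.

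We call $\rho(x,y)$ the \emph{span} of a jump from $x$ to $y$. Let $\Lambda(r)$ be the total rate of jumps of span greater than $r$ out of a given node. Since $n\Lambda(r)$ is the sum of $w$ over a symmetric set of pairs, $\Lambda(r)$ is unchanged when $w$ is replaced by $\bar w$.

\begin{lemma}\label{lem:metric}
In a transitive network, for every $T>0$:
\begin{enumerate}
\item[(a)] for each $x$, at most $8LM(T)$ nodes $y$ have $\rho(x,y)\leq\frac12$;
\item[(b)] for each $r>0$, we have $\Lambda(r)\,F\big(\frac{rT}{24L}\big)\leq1$.
\end{enumerate}
\end{lemma}

\begin{Proof}
(a) Let $R_t(z)=\{y:z\in S_t(y)\}$. By time reversal, $R_t(z)$ is distributed as $S_t(z)$ in the network with all links reversed, which is also transitive. Double counting and transitivity give
\begin{align}
\E|R_t|=M(t),\quad \sum_y\E|S_t(x)\cap S_t(y)|=\E|R_t|^2.
\end{align}
Let $t\leq T/2$ and $\eta=1/(2M(T))$. By Jensen's inequality, $\E\, e^{-\eta|R_{2t}|}\geq e^{-1/2}>\frac12$. Lemma~\ref{lem:tail} and Markov's inequality give $\Prob(|R_t|>4M(T)\log n)\leq2/n^2$. Therefore,
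\begin{align}
\E|R_t|^2\leq4M(T)M(t)\log n+2\leq4LM(T)M(t).
\end{align}
By (\ref{rho}), $\sum_y(1-\rho(x,y))\leq4LM(T)$, which implies (a).

(b) Fix $s>0$, and let $Z$ be a node of $S_s(x)$ that maximizes $\rho(x,Z)$. Let $S'_t$ be defined like $S_t$, from the jumps in $(s,s+t]$. These jumps are independent of $Z$, and $S_{s+t}(x)\supseteq S'_t(x)\cup S'_t(Z)$. Hence,
\begin{align}
\frac{\E|S'_t(Z)\setminus S'_t(x)|}{M(t)}&\leq\min\left\{1,\frac{M(t+s)}{M(t)}-1\right\}\nonumber\\
&\leq\log_2\frac{M(t+s)}{M(t)}.
\end{align}
The integral of the last term over $[0,T/2]$ equals $\int_{T/2}^{T/2+s}\log_2M-\int_0^s\log_2M$, which is at most $sL$. Thus, for every $s>0$,
\begin{align}\label{radius}
\E\max_{y\in S_s(x)}\rho(x,y)\leq\frac{2Ls}{T}.
\end{align}
Now let $s=rT/(24L)$. If a jump of span greater than $r$ starts from a node of $S_{2s}(x)$ during $(2s,3s]$, then both of its ends lie in $S_{3s}(x)$, and one of them is farther than $r/2$ from $x$. By (\ref{radius}), this has probability at most $12Ls/(rT)=\frac12$. In other words, $\E\, e^{-s\Lambda(r)|S_{2s}|}\geq\frac12$. Lemma~\ref{lem:tail} gives $s\Lambda(r)M(s)<1$.
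\end{Proof}

\subsection{Version Age in Transitive Networks with Arbitrary Rates}

By Lemma~\ref{lem:metric}(a), the two-way process is small as long as it stays close to its starting node in $\rho$. By Lemma~\ref{lem:metric}(b), jumps of large span are rare. However, a process that has grown faster also finds rare jumps sooner, so an early advantage can feed on itself. We control this effect by induction on the size of the process.

For $V,v\geq1$, let $\mathcal P(V,v)$ be the statement
\begin{align}
\bar F(s/v)\leq\tfrac12F(s)\quad\text{for all }s>0\text{ with }M(s)\leq V.
\end{align}
The next lemma extends the range $V$ by the whole factor $v$ conceded so far, at only a polylogarithmic cost.

\begin{lemma}\label{lem:step}
Let $K=(30L)^3$. In a transitive network, $\mathcal P(V,v)$ implies $\mathcal P(vV,Kv)$.
\end{lemma}

\begin{Proof}
Fix $T>0$ with $M(T)\leq vV$, and define $\rho$ by (\ref{rho}). Let
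\begin{align}
t=\frac{2T}{Kv},\qquad b=8LM(T)\leq8LvV.
\end{align}
All jumps and paths in this proof belong to the two-way network. We first show that $\Prob(|\bar S_t(x)|>b)\leq\frac14$.

Suppose that $|\bar S_t(x)|>b$, and stop the process when its size first exceeds $b$. By Lemma~\ref{lem:metric}(a), it then contains a node $y$ with $\rho(x,y)>\frac12$. Tracing back the jumps by which nodes were first added gives a path $\gamma$ from $x$ to $y$ with fewer than $n$ jumps. Each of these jumps starts from a node of the process while the process has at most $b$ nodes.

Let $J=\lceil\log_2(4n)\rceil\leq2L$. For $r\in\{2^{-1},\ldots,2^{-J}\}$, call a jump an \emph{$r$-jump} if its span lies in $(r,2r]$. Let $N_r$ be the number of $r$-jumps in $\gamma$, with $N_r=0$ if $|\bar S_t(x)|\leq b$. The jumps of span at most $2^{-J}$ contribute at most $\frac14$ to the total span of $\gamma$. Hence,
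\begin{align}\label{escape}
|\bar S_t(x)|>b\quad\Longrightarrow\quad\sum_r2rN_r\geq\tfrac14.
\end{align}
Fix $r$, and let $s=rT/(24L)$ and $u=s/v$. By Lemma~\ref{lem:metric}(b), $r$-jumps leave each node at rate at most $1/F(s)$. We claim that
\begin{align}\label{count}
\E[N_r]\leq8Lt/u.
\end{align}

First, suppose that $M(s)>V$. We count all $r$-jumps that start from the process while it has at most $b$ nodes. This gives $\E[N_r]\leq bt/(sV)\leq8Lt/u$.

Second, suppose that $M(s)\leq V$ and $t\leq u$. We count all $r$-jumps that start from the process by time $t$. Using $\mathcal P(V,v)$, we get $\E[N_r]\leq t\bar M(u)/F(s)\leq t/(2u)$.

Third, suppose that $M(s)\leq V$ and $t>u$. Let $\ell=\lfloor2L\rfloor$, so that $2^\ell\geq n^2$. A \emph{burst} is a sequence of $\ell$ $r$-jumps in $[0,t]$ that lie on a common path, with consecutive ones at most $u$ apart in time. The connections between consecutive jumps of a burst use disjoint time intervals, so they are independent. By the Mecke formula, the expected number of bursts is at most
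\begin{align}
\frac{nt}{F(s)}\left(\frac{u\bar M(u)}{F(s)}\right)^{\ell-1}\leq\frac{nt}{u}\,2^{-\ell}\leq\frac{t}{nu},
\end{align}
where we used $u\leq u\bar M(u)\leq F(s)/2$. If there is no burst, then $\gamma$ has fewer than $\ell$ $r$-jumps in any time interval of length $u$, so $N_r\leq\ell\lceil t/u\rceil\leq4Lt/u$. Since $N_r\leq n$ always holds, $\E[N_r]\leq(4L+1)t/u$. This proves (\ref{count}).

As $rt/u=48L/K$, (\ref{count}) gives
\begin{align}
\E\sum_r2rN_r\leq2L\cdot16L\cdot\frac{48L}{K}\leq\frac1{16}.
\end{align}
By (\ref{escape}) and Markov's inequality, $\Prob(|\bar S_t(x)|>b)\leq\frac14$. Therefore, $\E\, e^{-|\bar S_t|/(3b)}\geq\frac34e^{-1/3}>\frac12$. Lemma~\ref{lem:tail}, applied to the two-way network, gives $\bar M(t/2)\leq3b=24LM(T)$. Hence,
\begin{align}
\bar F\Big(\frac{T}{Kv}\Big)\leq\frac{24L}{Kv}F(T)\leq\tfrac12F(T),
\end{align}
as required.
\end{Proof}

\begin{theorem}\label{thm:upper}
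In every transitive network of $n$ nodes, for all link rates and all $\lambda_s$,
\begin{align}
\frac12\leq\frac{\Delta}{\bar\Delta}\leq12K^2e^{\sqrt{2\log n\log K}},
\end{align}
where $K=(30\log_2(2n))^3$. The right-hand side is $\exp\big((\sqrt6+o(1))\sqrt{\log n\log\log n}\big)$.
\end{theorem}

\begin{Proof}
The lower bound was noted after (\ref{fpp}). If there are no links, the ratio is $1$. Otherwise, $M(s)>1$ for all $s>0$, so $\mathcal P(1,1)$ holds vacuously. Applying Lemma~\ref{lem:step} $j$ times gives $\mathcal P(K^{j(j-1)/2},K^j)$. We select $j=1+\lceil\sqrt{2\log n/\log K}\rceil$, so that $K^{j(j-1)/2}\geq n\geq M(s)$ for all $s$. The upper bound follows from (\ref{transfer}) with $v=K^j$.
\end{Proof}

\subsection{Version Age in Rings with Chords}

Next, we show that losses do accumulate over many scales. Let $a$ be the mean two-way distance $\E[\bar D(x,Y)]$ to an independent, uniformly chosen node $Y$. In a transitive network,
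\begin{gather}
\bar\Delta\leq\lambda_e(a+1/\lambda_s),\label{two_way_bound}\\
\lambda_stM(t)\leq n\quad\Longrightarrow\quad\Delta\geq\lambda_et/2.\label{one_way_bound}
\end{gather}
Here, (\ref{two_way_bound}) follows from (\ref{fpp}) by taking the node with the smallest $\xi_y$, and (\ref{one_way_bound}) follows from Lemma~\ref{lem:age}.

We first analyze a single tier of communities. If the links between clusters are slow, the process must cover a good part of a cluster before it is likely to find one. The time to cross the network is then roughly the time to cover a cluster multiplied by the number of clusters visited. Direction can affect both factors.

Let the nodes form a finite abelian group $G$, and let the clusters be the cosets of a subgroup $H$ of size $k$. Each cluster carries a translate of one translation-invariant network on $H$. In addition, there are jumps $x\to x+g$ of rate $\omega$ for all $x\in G$ and $g\in\Gamma$, where $\Gamma\subseteq G\setminus H$ generates $G/H$. Subscripts $H$ and $G$ indicate the network to which $a$ and $M$ refer. In the Cayley digraph of $G/H$ defined by $\Gamma$, let $\mu$ be the mean undirected distance from $0$ to a uniform vertex. Let $\varphi(\ell)$ be the fraction of vertices at directed distance less than $\ell$ from $0$.

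\begin{lemma}\label{lem:tier}
In this clustered network,
\begin{align}\label{tier_two}
a_G\leq(\mu+1)a_H+\frac{2\mu}{k\omega}.
\end{align}
Moreover, for all real $B>0$ and $p\geq1$, and all integers $\ell>p$,
\begin{align}\label{tier_one}
\frac{M_G(pB)}{|G|}\leq\varphi(\ell)+\big(2|\Gamma|k\omega pB\big)^\ell\left(\frac{M_H(B)}{k}\right)^{\ell-p}.
\end{align}
\end{lemma}

\begin{Proof}
For (\ref{tier_two}), condition on the cluster of the target, and fix a shortest undirected route of clusters to it. Each step of the route can use $k$ parallel two-way links with a common rate of at least $\omega/2$. The shortest of these has mean length at most $2/(k\omega)$. Its position is uniform, and is independent of the other steps and of the lengths inside clusters. Thus, in each visited cluster, the exit point or target differs from the entry point by a uniform element of $H$. Crossing that cluster takes mean time $a_H$. Summing along the route and averaging gives (\ref{tier_two}).

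For (\ref{tier_one}), paths from $0$ with fewer than $\ell$ inter-cluster jumps stay in a fixed set of $\varphi(\ell)|G|$ nodes. It remains to bound the probability that some path from $0$ makes $\ell$ such jumps by time $pB$. Let $u_1$ be the time of the first of them, and let $u_2,\ldots,u_\ell$ be the gaps between the following ones. By the Mecke formula, this probability is at most
\begin{align}
\int_{u_1+\cdots+u_\ell\leq pB}\ \prod_{i=1}^\ell|\Gamma|\,\omega M_H(u_i)\,du_i.
\end{align}
At most $p$ of the $u_i$ exceed $B$, and there are at most $2^\ell$ choices for which ones do. Each of them contributes a factor of at most $|\Gamma|k\omega pB$. Each of the others contributes at most $|\Gamma|\omega BM_H(B)\leq|\Gamma|k\omega pB\cdot M_H(B)/k$. Since $M_H(B)\leq k$, (\ref{tier_one}) follows.
\end{Proof}

We apply Lemma~\ref{lem:tier} to the Chord topology, in which each $x\in\Z_{2^d}$ is linked to $x+2^i$ for $0\leq i<d$. Its typical distance is about $d/2$ with one-way links and about $d/3$ with two-way links \cite{GM04}. We need the following two forms of this fact.

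A sum of $i$ powers of two, taken modulo $2^d$, has at most $i$ nonzero binary digits. Hoeffding's inequality therefore gives
\begin{align}\label{chord_one}
\varphi(\lceil0.45d\rceil)\leq e^{-d/200}.
\end{align}
For the undirected distance, an even residue reduces to the same problem with $d-1$ digits. An odd residue is one step $\pm1$ away from a unique multiple of $4$, which leaves $d-2$ uniform digits. Thus, $\mu_d\leq\frac12\mu_{d-1}+\frac12(1+\mu_{d-2})$, with $\mu_0=0$ and $\mu_1=\frac12$. By induction,
\begin{align}\label{chord_two}
\mu_d\leq d/3+1.
\end{align}

\begin{theorem}\label{thm:chord}
There is an absolute constant $c>0$ with the following property. Fix $\lambda,\lambda_s>0$. For every sufficiently large $n=2^N$, there are positive rates $\beta_0,\ldots,\beta_{N-1}$ with sum $\lambda$ such that the network on $\Z_n$ in which $x+2^i$ updates $x$ at rate $\beta_i$ satisfies
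\begin{align}
\Delta/\bar\Delta\geq e^{c\sqrt{\log n}}.
\end{align}
\end{theorem}

\begin{Proof}
Throughout, $N$ is large. Let $d=\lfloor\sqrt N\rfloor$ and $h=\lfloor d/400\rfloor$. We divide the $N$ chord lengths, from longest to shortest, into $h$ tiers of sizes $d_1=\cdots=d_{h-1}=d$ and $d_h=N-(h-1)d\geq N/2$. The first $j$ tiers generate a subgroup $H_j$ of size $k_j=2^{d_1+\cdots+d_j}$, with $H_0=\{0\}$. Tier $j$ induces the Chord topology on $H_j/H_{j-1}\cong\Z_{2^{d_j}}$. Define
\begin{align}
A_j=\prod_{i=1}^j(0.36\,d_i),\qquad B_j=\frac1{100}\prod_{i=2}^j(0.4\,d_i),
\end{align}
so that $A_0=1$ and, for $j\geq1$,
\begin{align}\label{gain}
\frac{B_j}{A_j}=\frac{(10/9)^{j-1}}{36d}.
\end{align}
Each chord of tier $j$ gets the rate $\omega_j=40/(k_{j-1}A_{j-1})$. The total rate of a node then lies between $40d$ and $41d$. Multiplying all rates in the system by a common factor does not change the ages. It therefore suffices to analyze these link rates with a source rate of order $d$, and we may assume that $1\leq\lambda_s\leq N$. Let $a_j$ and $M_j$ refer to the network formed by the first $j$ tiers on $H_j$.

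We first show by induction that $a_j\leq A_j$. We have $a_0=0$. By (\ref{tier_two}) and (\ref{chord_two}),
\begin{align}
a_j&\leq\Big(\frac{d_j}3+2\Big)A_{j-1}+\Big(\frac{d_j}3+1\Big)\frac{A_{j-1}}{20}\nonumber\\
&=(0.35\,d_j+2.05)A_{j-1}\leq A_j.
\end{align}
By (\ref{two_way_bound}), $\bar\Delta\leq2\lambda_eA_h$.

Next, we show by induction that
\begin{align}\label{sparse}
M_j(B_j)/k_j\leq2e^{-d_j/200},\qquad1\leq j\leq h.
\end{align}
For $j=1$, this follows from $M_1(B_1)\leq e^{0.4d}$ and $k_1=2^d$. For $j\geq2$, we use (\ref{tier_one}) with $B=B_{j-1}$, $p=0.4\,d_j$ and $\ell=\lceil0.45\,d_j\rceil$. Then $pB=B_j$ and $\ell-p\geq\ell/9$. By (\ref{gain}),
\begin{align}
2|\Gamma|k\omega pB=32d_j^2\frac{B_{j-1}}{A_{j-1}}\leq N^2e^{h/9}\leq N^2e^{d/3600}.
\end{align}
By the induction hypothesis, the last term of (\ref{tier_one}) is at most
\begin{align}
\big(N^2e^{d/3600}\cdot2e^{-d/1800}\big)^\ell\leq e^{-\ell}\leq e^{-d_j/200}.
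\end{align}
Together with (\ref{chord_one}), this proves (\ref{sparse}).

Finally, $B_h\leq N^h$ and $h\leq\sqrt N$, so (\ref{sparse}) gives
\begin{align}
\lambda_sB_hM_h(B_h)/n\leq2N^{h+1}e^{-N/400}\leq1.
\end{align}
By (\ref{one_way_bound}), $\Delta\geq\lambda_eB_h/2$. Hence, $\Delta/\bar\Delta\geq(10/9)^{h-1}/(144d)$, which is $e^{\Omega(\sqrt N)}$.
\end{Proof}

Theorems~\ref{thm:upper} and~\ref{thm:chord} determine the logarithm of the worst ratio up to a factor of $O(\sqrt{\log\log n})$. We do not close this remaining gap. Since the two networks in Theorem~\ref{thm:chord} have the same total rate into every set, these rates do not determine the version age within any polylogarithmic factor, even on rings with chords.

\subsection{Version Age in Transitive Networks with Equal Rates}

The construction above uses links with very different rates. If all links have the same rate, the process grows exponentially until its size is comparable to the degree. This makes jumps of large span exponentially rare, and no induction is needed.

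For the lower bound, we use a theorem of Haight and Ruzsa \cite{Haight73, Ruzsa16}, which was applied to diameters in \cite{Skresanov23}. As stated in \cite[Lemma~5.1]{Skresanov23}, for every $\ell$ there is an $\alpha<1$ such that, for all large $q$, some $U\subseteq\Z_q$ has $U-U=\Z_q$ while its $\ell$-fold sumset has fewer than $q^\alpha$ elements. After a translation, we may assume that $0\in U$.

\begin{theorem}\label{thm:equal}
There is an absolute constant $C$ such that $\Delta/\bar\Delta\leq C\log n$ in every transitive network whose links all have the same rate. For any fixed $\lambda,\lambda_s>0$, the ratio $\Delta/\bar\Delta$ is unbounded over such networks.
\end{theorem}

\begin{Proof}
We scale time so that $\lambda=1$. Each node then has $d$ outgoing and $d$ incoming links of rate $1/d$, for some $d$. A set of size $j$ grows at rate at least $j(1-(j-1)/d)$, and its next step decreases $1/|S_s|$ by $1/(j(j+1))$. Hence, $f(s)=\E[1/|S_s|]$ satisfies $f'\leq-f/2+1/d$, and
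\begin{align}\label{early}
1/M(s)\leq f(s)\leq e^{-s/2}+2/d.
\end{align}
Fix $T>0$ and let $\delta=\rho T/(24L)$. Let $Q(s)$ be the rate of jumps with $\delta>s$ out of a node, which is the same in both versions. By Lemma~\ref{lem:metric}(b), $Q(s)\leq1/(sM(s))$. If $s\geq4$ and $Q(s)>0$, then $Q(s)\geq1/d$, so (\ref{early}) gives $Q(s)\leq e^{-s/2}/4+Q(s)/2$. Since also $Q\leq1$, we have $Q(s)\leq e^{2-s/2}$ for all $s>0$. Thus, for every node $z$,
\begin{align}
\sum_y\bar w(z,y)e^{\delta(z,y)/4}&=1+\frac14\int_0^\infty e^{s/4}Q(s)\,ds\nonumber\\
&\leq1+e^2<9.
\end{align}
By the triangle inequality, $W_t=\sum_{y\in\bar S_t(x)}e^{\delta(x,y)/4}$ has drift at most $9W_t$, so $\E[W_t]\leq e^{9t}$. Take $t=T/(1728L)$. Each node of $\bar S_t(x)$ with $\rho(x,y)>\frac12$ contributes at least $e^{T/(192L)}=e^{9t}$ to $W_t$, so the expected number of such nodes is at most $1$. By Lemma~\ref{lem:metric}(a), $\bar M(t)\leq8LM(T)+1$, and therefore $\bar F(t)\leq F(T)$. The upper bound follows from (\ref{transfer}) with $v=1728L$.

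For the second claim, fix an integer $p\geq1$, and take $U\subseteq\Z_q$ as above with $\ell=2p$. Let $k=q^6$, $G=\Z_k\times\Z_q$, $H=\Z_k\times\{0\}$ and $\Gamma=\{0\}\times(U\setminus\{0\})$. The clusters are fully connected, and every link has rate $\omega=1/(k-1+|\Gamma|)\in[\frac1{2k},\frac1k]$. Then
\begin{align}\label{clique}
a_H\leq\sum_{j=1}^{k-1}\frac1{\omega j(k-j)}=O(\log k).
\end{align}
Since $U-U=\Z_q$, we have $\mu\leq2$. By (\ref{tier_two}) and (\ref{two_way_bound}), $\bar\Delta=O(\lambda_e\log k)$, with a constant that does not depend on $p$.

Now let $B=\frac12\log k$, so that $M_H(B)\leq\sqrt k$. By (\ref{tier_one}),
\begin{align}
M_G(pB)/|G|\leq q^{\alpha-1}+(4p^2B^2/q)^p.
\end{align}
For large $q$, the right-hand side is less than $1/(\lambda_spB)$, so (\ref{one_way_bound}) gives $\Delta\geq\frac14\lambda_ep\log k$. The ratio is thus at least a constant multiple of $p$, and $p$ is arbitrary.
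\end{Proof}

\subsection{Version Age in Balanced Networks}

Balance alone already makes all cuts equal in the two versions. The following example shows that it cannot replace transitivity in Theorem~\ref{thm:upper}. A similar failure is known for diameters of Eulerian digraphs \cite{Babai06}.

\begin{theorem}\label{thm:balanced}
Fix $\lambda_e$ and $\lambda_s$. For infinitely many $n$, there is a balanced network, with total gossip rate at most $2$ per node, whose version age averaged over the nodes is $\Omega(n^{1/3})$, while that of its two-way version is $O(\log n)$.
\end{theorem}

\begin{Proof}
Take a core of $q$ nodes, and give each core node its own cluster of $q^2$ nodes and its own $q$ relays. Thus, $n=q(q^2+q+1)$. The core and each cluster are fully connected, with total internal rate $1$ per node. For each core node, add a directed cycle of unit-rate links. It carries updates from that node through its $q$ relays to one node of its cluster, and from there straight back. This network is balanced.

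Let $x$ be a cluster node. The set $S_t(x)$ stays within the cluster and its relays, which have at most $n/q$ nodes, until it has crossed $q+1$ unit-rate links in succession. This takes longer than $q/2$ with probability $1-o(1)$. By (\ref{dual}), $\E[\tau]\geq(1-o(1))\frac q2e^{-\lambda_s/2}$. Almost all nodes are cluster nodes, so the average age is $\Omega(q)$.

In the two-way version, any two non-relay nodes are joined through at most three fully connected groups and two links of rate $\frac12$. As in (\ref{clique}), their mean distance is $O(\log n)$. The smallest $\xi_y$ among non-relay nodes has mean at most $2/\lambda_s$. By (\ref{fpp}), non-relay nodes have age $O(\log n)$ and relays have age $O(q+\log n)$. The relays form a fraction at most $1/q$ of the nodes, so the average age is $O(\log n)$.
\end{Proof}

\section{Numerical Results}

The constant $c$ in Theorem~\ref{thm:chord} is small, and the separation there is asymptotic. The exact ring identity, on the other hand, already fails on six nodes, where (\ref{recursion}) can be solved by hand. We take $\lambda_e=\lambda_s=\lambda=1$, and let each $x\in\Z_6$ be updated by $x+1$ and by $x+3$, each at rate $\frac12$.

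In both versions, a set of five nodes has age $\frac{12}{11}$. A set of four nodes has age $\frac{174}{143}$, $\frac{105}{88}$ or $\frac{69}{55}$, when the two missing nodes are at ring distance $1$, $2$ or $3$, respectively. The two versions differ on sets of three nodes. For example, $\{0,1,3\}$ is updated by nodes $2,4,5$ at rates $\frac12,1,0$ in the one-way network, and at rates $\frac12,\frac34,\frac14$ in the two-way network. The totals agree, but the one-way network puts more weight on the four-node set with the largest age. Completing the recursion gives $\Delta\approx2.3653$ and $\bar\Delta\approx2.3628$, with $\Delta-\bar\Delta=\frac{243}{98560}$.

\end{document}
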